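\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Rmb}{\mathbb{R}}
\newcommand{\Cmb}{\mathbb{C}}
\newcommand{\Emb}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Pih}{P_{i,k|k}}
\newcommand{\Pjh}{P_{j,k|k}}
\newcommand{\Pjb}{P_{j,k|k-1}}

\title{\LARGE \bf On the Boundedness of Distributed Hybrid Information Fusion for Time-Invariant Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundedness theorem of Wang and Ren for the distributed hybrid information fusion filter is revisited.
The setting is theirs: a linear time-invariant model, a fixed directed graph, and fusion weights that stay away from zero.
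The theorem says that, for a nonsingular transition matrix, the approximated error covariance of an agent is eventually bounded if the agent can be reached from a strongly connected subgraph with joint observability.
A short proof is given.
The directions in which the covariance of an agent stays bounded form a subspace, and a dimension count shows that this subspace is invariant and can only grow along edges.
Observability then makes it the whole space.
No observability Gramian, product of stochastic matrices or lower bound on the covariances is used.
The same proof dispenses with strong connectivity, and it allows a singular transition matrix provided that the predicted covariances remain invertible.
\end{abstract}

\section{Introduction}
An agent in a sensor network can rely on its estimate only if the error covariance that it reports stays bounded.
For filters built on \emph{Covariance Intersection} (CI, \cite{JU}) this property is not obvious, because the agent may observe nothing itself and remote information is discounted at every hop.
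Wang and Ren \cite{WR15} introduced the \emph{distributed hybrid information fusion} (DHIF) filter and analyzed it for a time-invariant model, a fixed graph and weights bounded away from zero.
Their main result \cite[Theorem~2]{WR15} assumes a nonsingular transition matrix.
It bounds the covariance of every agent that can be reached from a strongly connected, jointly observable subgraph.
The purpose of this paper is to prove that result more simply.

\emph{Related work}.
The proof in \cite{WR15} adapts that of Battistelli and Chisci \cite{BC}, who treat a closely related filter on strongly connected graphs.
The inverse covariance is propagated over a window of time and is bounded from below by a weighted observability Gramian.
Ref.~\cite{HXF} follows this route for time-varying systems whose transition matrices are nonsingular on recurring windows.
Ref.~\cite{QDDS} takes the bound of \cite{BC} as the starting point of a convergence analysis.
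Time-varying models and detectability conditions are studied in \cite{WR18} and \cite{LWHW}.
The closest work, and the shortest earlier proof that we know, is Theorem~1 of Hu, Chen, Sun and Yu \cite{HCSY}.
It is again a Gramian argument, for nonsingular transition matrices and positive definite process noise.
It already shows, for a related CI filter, that only the agents which can reach a given agent matter, and that the bound does not depend on the initialization.

\emph{Contributions}.
Instead of estimating the whole covariance $\Pih$ of agent $i$, we ask for which vectors $h$ the number $h^\top \Pih h$ stays bounded.
These vectors form a subspace $U_i$.
One step of the filter shows that $U_i$ contains its own preimage under the transposed transition matrix.
A preimage never has smaller dimension, so the two subspaces coincide, and the theorem follows at once.
The entire argument consists of Lemma~\ref{Lem} and the few lines that prove Theorem~\ref{Thm:Bounded}.
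It needs no strong connectivity, and it admits a singular transition matrix as long as the filter remains well defined (Assumption~\ref{As:Defined}).

Showing that the vectors with bounded behavior form an invariant subspace, and then that this subspace is everything, is an old device.
It is used, for example, for irreducible sets of matrices in the theory of the joint spectral radius \cite{Jungers}, and the view of observability through invariant subspaces is classical \cite{Wonham}.
What is contributed here is the application to the coupled CI recursion, together with the dimension count that supplies the invariance.

\section{Preliminaries}
\subsection{Notations}
For Hermitian matrices, $X\succeq Y$ (respectively, $X\succ Y$) means that $X-Y$ is positive semi-definite (respectively, positive definite).
The conjugate transpose of $C$ is $C^*$, and $\col$ stacks matrices vertically.
For $X,Y\succ 0$ and any $C$ of matching size,
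\begin{equation}\label{Equ:Flip}
X^{-1}\succeq C^*Y^{-1}C \iff CXC^*\preceq Y,
\end{equation}
since both sides say that $Y^{-1/2}CX^{1/2}$ has spectral norm at most one.

A pair $(F,H)$ with $F\in\Rmb^{n\times n}$ is \emph{observable} if the columns of the matrices $(F^\top)^sH^\top$, $0\le s<n$, span $\Rmb^n$.
It is \emph{detectable} if no nonzero $x\in\Cmb^n$ satisfies $Hx=0$ and $Fx=\lambda x$ with $|\lambda|\ge1$.

\subsection{Graph Theory}
The agents $1,\dots,N$ are the vertices of a fixed directed graph, in which an edge $(j,i)$ lets agent $i$ hear agent $j$.
The \emph{inclusive neighborhood} $J_i$ consists of $i$ and all agents that $i$ hears.
The \emph{upstream set} $A_i$ consists of $i$ and all agents that have a directed path to $i$.

\section{Problem Formulation}
The state $x_k\in\Rmb^n$ and the measurements obey
\begin{equation*}
x_{k+1}=Fx_k+Bw_k,\qquad z_{i,k}=H_ix_k+v_{i,k},
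\end{equation*}
where $w_k$ and $v_{i,k}$ have zero mean and covariances $Q$ and $R_i\succ0$.
Write $W\triangleq BQB^\top\succeq0$.
As in the boundedness analysis of \cite{WR15}, none of these matrices changes with time.

An agent that does not see the target is modeled in \cite{WR15} by $H_i=0$ and $R_i^{-1}=0$.
Once $H_i=0$, the matrix $R_i$ has no effect on the filter, so we give it any positive definite value.

A set $\mathcal R$ of agents has \emph{joint observability} if $(F,\col\{H_j\}_{j\in\mathcal R})$ is observable.
\emph{Joint detectability} is defined in the same way.
The goal is to bound the covariance computed by agent $i$ when $A_i$ has joint observability.

\section{The Hybrid Information Fusion Filter}
\subsection{Recursive Form}
The update step of the DHIF filter \cite{WR15} is
\begin{align}
\Pih^{-1}&=\sum_{j\in J_i}\big(\omega_{ij}^{(k)}\Pjb^{-1}+H_j^\top R_j^{-1}H_j\big),\label{Equ:Update}\\
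\hat x_{i,k|k}&=\Pih\sum_{j\in J_i}\big(\omega_{ij}^{(k)}\Pjb^{-1}\hat x_{j,k|k-1}+H_j^\top R_j^{-1}z_{j,k}\big).\nonumber
\end{align}
The prediction step is $\hat x_{i,k+1|k}=F\hat x_{i,k|k}$ and
\begin{equation}\label{Equ:Predict}
P_{i,k+1|k}=F\Pih F^\top+W.
\end{equation}
Two assumptions are in force from here on.

\begin{assumption}\label{As:Weights}
For a fixed $\epsilon>0$ and all $i$ and $k$, the weights satisfy $\omega_{ij}^{(k)}\ge\epsilon$ for $j\in J_i$, and $\sum_{j\in J_i}\omega_{ij}^{(k)}=1$.
\end{assumption}

\begin{assumption}\label{As:Defined}
$FF^\top+W\succ0$.
\end{assumption}

Assumption~\ref{As:Weights} is part of the algorithm in \cite{WR15}, whose weight selection imposes constant positive lower bounds.
Assumption~\ref{As:Defined} holds whenever $F$ is nonsingular.
It says exactly that \eqref{Equ:Predict} maps positive definite matrices to positive definite matrices, so that the inverses in \eqref{Equ:Update} exist.

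A \emph{run} is the solution of \eqref{Equ:Update}--\eqref{Equ:Predict} for some initial matrices $P_{j,1|0}\succ0$ and some sequence of weights satisfying Assumption~\ref{As:Weights}.
It does not matter how the weights were selected.
Infinite initial uncertainty is treated in Remark~\ref{Rem:Diffuse}.

\subsection{Consistency of Estimates}
The next result is \cite[Theorem~1]{WR15}, and its proof is the usual CI argument.
It is not used in the boundedness proof.
We include it because it turns a bound on $\Pih$ into a bound on the true error.
Let $\eta_{i,k|l}\triangleq\hat x_{i,k|l}-x_k$.

\begin{theorem}\label{Thm:Consistency}
Consider a run with nonrandom weights.
Suppose that, for each $k$, the noises $v_{j,k}$ are uncorrelated with one another and with all $\eta_{i,k|k-1}$, and that $w_k$ is uncorrelated with all $\eta_{i,k|k}$.
If $\Emb[\eta_{i,1|0}\eta_{i,1|0}^\top]\preceq P_{i,1|0}$ for all $i$, then $\Emb[\eta_{i,k|k}\eta_{i,k|k}^\top]\preceq\Pih$ for all $i$ and $k$.
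\end{theorem}
\begin{proof}
Suppose that $\Emb[\eta_{j,k|k-1}\eta_{j,k|k-1}^\top]\preceq\Pjb$ for all $j$.
Put $u_j=\Pjb^{-1}\eta_{j,k|k-1}$ and $u=\sum_{j\in J_i}\omega_{ij}^{(k)}u_j$.
Then $\Emb[u_ju_j^\top]\preceq\Pjb^{-1}$, and $uu^\top\preceq\sum_j\omega_{ij}^{(k)}u_ju_j^\top$ by convexity of the square.
Hence
\[
\Pih^{-1}\eta_{i,k|k}=u+\sum_{j\in J_i}H_j^\top R_j^{-1}v_{j,k}
\]
has second moment at most $\Pih^{-1}$, which is the claim at time $k$.
Since $\eta_{i,k+1|k}=F\eta_{i,k|k}-Bw_k$, the hypothesis of the induction holds again at time $k+1$.
\end{proof}

\section{Boundedness of the Estimate Error}
In this section the main theorem is proved, and some complements are then drawn from the proof.

\subsection{Main Result}
\begin{definition}[Bounded direction]
Fix a nonempty set of runs.
A vector $h\in\Rmb^n$ is a \emph{bounded direction} of agent $i$ if there are $c$ and $k_0$ such that $h^\top\Pih h\le c$ for all $k\ge k_0$ in each of these runs.
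The set of bounded directions of agent $i$ is denoted by $U_i$.
\end{definition}

\begin{lemma}\label{Lem}
Each $U_i$ is a subspace, and
\begin{itemize}
\item[(a)] $U_i$ contains the columns of $H_i^\top$;
\item[(b)] $F^\top U_i\subseteq U_i$;
\item[(c)] $U_j\subseteq U_i$ for every $j\in J_i$.
\end{itemize}
\end{lemma}
\begin{proof}
The set $U_i$ is closed under scaling, and it is closed under sums because $(g+h)^\top P(g+h)\le 2g^\top Pg+2h^\top Ph$ for $P\succeq0$.

Keeping a single term of \eqref{Equ:Update} gives $\Pih^{-1}\succeq H_i^\top R_i^{-1}H_i$, and also $P_{i,k+1|k+1}^{-1}\succeq\epsilon P_{j,k+1|k}^{-1}$ for $j\in J_i$.
By \eqref{Equ:Flip} and \eqref{Equ:Predict}, these inequalities read
\begin{align}
H_i\Pih H_i^\top&\preceq R_i,\label{Equ:Sense}\\
P_{i,k+1|k+1}&\preceq\epsilon^{-1}\big(F\Pjh F^\top+W\big),\quad j\in J_i.\label{Equ:Pass}
\end{align}
The first gives (a).
With $T_j\triangleq\{h: F^\top h\in U_j\}$, the second gives
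\begin{equation}\label{Equ:Incl}
T_j\subseteq U_i,\qquad j\in J_i.
\end{equation}
In particular, $T_i\subseteq U_i$.
But $T_i$ is defined by $n-\dim U_i$ homogeneous linear equations, so $\dim T_i\ge\dim U_i$.
Hence $T_i=U_i$ for every agent.
This gives (b), and it turns \eqref{Equ:Incl} into (c).
\end{proof}

\begin{theorem}\label{Thm:Bounded}
Under Assumptions~\ref{As:Weights} and \ref{As:Defined}, suppose that $A_i$ has joint observability.
Then there exist $\bar k$ and $\bar P_i\succ0$ such that $\Pih\preceq\bar P_i$ for all $k>\bar k$ and in every run.
In particular, this holds if $F$ is nonsingular and some strongly connected subgraph with joint observability has a directed path to agent $i$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lem} to the set of all runs.
By (c), used along a path, $U_j\subseteq U_i$ for all $j\in A_i$.
By (a) and (b), $U_i$ then contains the columns of $(F^\top)^sH_j^\top$ for all $j\in A_i$ and $s\ge0$.
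These span $\Rmb^n$.
Thus the coordinate vectors are bounded directions, and there are $c$ and $\bar k$ with $\Tr\Pih\le c$ for all $k>\bar k$ in every run.
Take $\bar P_i=cI$.
For the last assertion, note that all vertices of such a subgraph lie in $A_i$.
\end{proof}

The last assertion is \cite[Theorem~2]{WR15}.
The hypotheses made there on the noise correlations and on initial consistency are not needed for it.
Under the hypotheses of Theorem~\ref{Thm:Consistency}, $\bar P_i$ also bounds the true error covariance for $k>\bar k$.

\begin{remark}[Infinite initial uncertainty]\label{Rem:Diffuse}
Remark~1 of \cite{WR15} allows $P_{j,1|0}^{-1}=0$.
For nonsingular $F$, this case is covered as well.
In terms of the information matrix $\Omega=\Pih^{-1}$, the prediction \eqref{Equ:Predict} is the map
\[
\Omega\mapsto F^{-\top}\Omega\,(I+F^{-1}WF^{-\top}\Omega)^{-1}F^{-1}.
\]
This map is defined and continuous for all $\Omega\succeq0$, because a product of two positive semi-definite matrices has nonnegative eigenvalues.
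Keep the weights, and add $\delta I$ with $\delta>0$ to every initial information matrix.
Theorem~\ref{Thm:Bounded} gives $\Pih^{-1}\succeq\bar P_i^{-1}$ for $k>\bar k$, with $\bar k$ and $\bar P_i$ independent of $\delta$.
Now let $\delta\to0$.
\end{remark}

\begin{remark}[The lower bound on the weights]
Mere positivity of the weights would not suffice.
Take the path $1\to2\to3$ with $n=1$, $F=2$, $W=H_1=1$ and $H_2=H_3=0$.
For $k\ge2$ we have $P_{2,k|k-1}\ge1$, and so $P_{3,k|k}^{-1}\le\frac14P_{3,k-1|k-1}^{-1}+\omega_{32}^{(k)}$.
If $\omega_{32}^{(k)}\to0$, then $P_{3,k|k}\to\infty$.
\end{remark}

\subsection{Explicit Constants}
Theorem~\ref{Thm:Bounded} asserts only that a bound exists.
When $F$ is nonsingular, \eqref{Equ:Sense} and \eqref{Equ:Pass} also give a formula.
Let $d$ be the largest distance from an agent of $A_i$ to $i$.
Fix $k\ge d+n$, $j\in A_i$ and $d\le s<d+n$.
Iterate \eqref{Equ:Pass} $s$ times along a path from $j$ to $i$, staying at $i$ for any spare steps.
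Multiply by $H_jF^{-s}$ on the left and by its transpose on the right, and use \eqref{Equ:Sense} at agent $j$ and time $k-s$.
Since $\epsilon\le1$, the result is $H_jF^{-s}\Pih(H_jF^{-s})^\top\preceq M_{j,s}$, where
\[
M_{j,s}\triangleq\epsilon^{-s}\Big(R_j+\sum_{r=1}^{s}H_jF^{-r}W(H_jF^{-r})^\top\Big).
\]
Stack the matrices $H_jF^{-s}$ over these $j$ and $s$ into a matrix $O$.
Up to the order of its rows, $O$ is the observability matrix of $A_i$ times $F^{-(d+n-1)}$, so it has full column rank.
Taking traces gives
\[
\Tr\Pih\le\frac{\sum_{j,s}\Tr M_{j,s}}{\lambda_{\min}(O^\top O)},\qquad k\ge d+n.
\]

\subsection{Joint Detectability}
The same subspaces give the exact condition for boundedness when $W\succ0$.
Detectability conditions for filters of this type are not new \cite{WR18,LWHW}, and the point here is only that little has to be added to Lemma~\ref{Lem}.

\begin{theorem}\label{Thm:Detect}
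Under Assumptions~\ref{As:Weights} and \ref{As:Defined}, fix a single run.
If $A_i$ has joint detectability, then the sequence $\Pih$ is bounded.
If $W\succ0$, the converse also holds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lem} to this run alone.
Let $E$ be the largest $F^\top$-invariant subspace of $\Rmb^n$ on which all eigenvalues of $F^\top$ have modulus less than one.
Choose a norm on $E$ and $\rho<1$ with $\|F^\top h\|\le\rho\|h\|$ for $h\in E$.
Drop the measurement terms in \eqref{Equ:Update}.
Since the harmonic mean of positive definite matrices is at most their arithmetic mean,
\[
P_{l,k+1|k+1}\preceq\sum_{j\in J_l}\omega_{lj}^{(k+1)}\big(F\Pjh F^\top+W\big)
\]
for every agent $l$.
Let $m_k$ be the maximum of $h^\top P_{l,k|k}h$ over all $l$ and all $h\in E$ with $\|h\|\le1$.
Then $m_{k+1}\le\rho^2m_k+b$ for a constant $b$, so $E\subseteq U_i$.

The subspace $U_i^\perp$ is $F$-invariant by (b), and it is annihilated by every $H_j$, $j\in A_i$, by (a) and (c).
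It lies in $E^\perp$, on which all eigenvalues of $F$ have modulus at least one.
Joint detectability therefore forces $U_i^\perp=\{0\}$, and $\Pih$ is bounded.

Conversely, suppose that $x\ne0$ satisfies $Fx=\lambda x$ with $|\lambda|\ge1$, and $H_jx=0$ for all $j\in A_i$.
Choose $\gamma>0$ with $W\succeq\gamma xx^*$.
We claim that $\Pjh\succeq(k-1)\gamma xx^*$ for all $j\in A_i$, which is clear for $k=1$.
If it holds at time $k$, then \eqref{Equ:Predict} gives $P_{j,k+1|k}\succeq k\gamma xx^*$.
By \eqref{Equ:Flip}, this means $x^*P_{j,k+1|k}^{-1}x\le1/(k\gamma)$.
For $j\in A_i$ we have $J_j\subseteq A_i$, so \eqref{Equ:Update} gives $x^*P_{j,k+1|k+1}^{-1}x\le1/(k\gamma)$.
By \eqref{Equ:Flip} again, this is the claim at time $k+1$.
Hence $\Pih$ is unbounded.
\end{proof}

\section{Comparisons with Existing Proofs}
The comparison below concerns the proofs in \cite{WR15}, \cite{HXF} and \cite{HCSY}.

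\subsection{Ingredients}
Those proofs share three steps, none of which occurs in Lemma~\ref{Lem} or Theorem~\ref{Thm:Bounded}.

\textbf{(1)} They absorb the process noise into a constant factor, through an inequality of the form
\[
(FPF^\top+W)^{-1}\succeq\beta F^{-\top}P^{-1}F^{-1}.
\]
This requires $F^{-1}$ and a uniform positive lower bound on $P$, which has to be obtained first.
In \eqref{Equ:Pass} the noise only adds the constant $\epsilon^{-1}h^\top Wh$, which cannot affect whether a direction is bounded.

\textbf{(2)} They unroll the recursion over a window and prove that suitable entries of products of weight matrices are positive.
This is the role of Lemma~4 in \cite{WR15}, Lemma~1 in \cite{HXF} and Lemma~A1 in \cite{HCSY}.
Here only one time step and one edge are examined, and paths are handled by the transitivity of inclusion.

\textbf{(3)} They extract an observability Gramian from the unrolled sum, which requires aligning the delays of the different sensors in a common window.
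Here the equality $T_i=U_i$ shows that a delay does not change the set of bounded directions, so there is nothing to align.

\subsection{Scope}
Theorem~\ref{Thm:Bounded} uses the filter only through \eqref{Equ:Sense} and \eqref{Equ:Pass}.
In the filter of \cite{BC} with one consensus step, the measurement terms in \eqref{Equ:Update} are also multiplied by $\omega_{ij}^{(k)}$.
Under Assumptions~\ref{As:Weights} and \ref{As:Defined}, that filter satisfies \eqref{Equ:Pass}, and it satisfies \eqref{Equ:Sense} with $R_i/\epsilon$ in place of $R_i$.
The same proof therefore applies to it.

On the other hand, the dimension count relies on $F$ being constant.
The results of \cite{WR18,HXF,HCSY} for time-varying models are not recovered here.

\section{Conclusions}
The boundedness theorem for the DHIF filter has been derived from two one-step inequalities and a dimension count.
The derivation assumes a time-invariant model, a fixed graph, weights bounded away from zero and $FF^\top+W\succ0$.
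In this setting, joint observability of the upstream agents gives an eventual bound that is common to all initializations and weight sequences.
When $W\succ0$, their joint detectability has been shown to be necessary and sufficient for the approximated covariance to be bounded in a given run.

\end{document}
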